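# Hidden Convexity in Competitive Facility Location with Logit Users and Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel model of Dan and Marcotte, a firm selects sites and service rates, and users spread over the queues according to a logit equilibrium. We ask when the firm's problem is convex. For given sites and no balking, we find the exact boundary. Let $\bar\omega$ bound the firm's waiting times, in logit utility units, and let $\bar\rho$ bound its competitors' utilization. If $\bar\omega\le2$ and $\bar\rho^2(2+\bar\omega)\le2$, equilibrium throughput is concave in the spare capacities on every network, and the service rate problem can be solved to any accuracy in polynomial time. For every other pair, it is NP-hard to approximate within some constant factor. For location with prescribed rates and non-overloaded $M/M/1/K$ queues, an explicit continuous extension of throughput is concave in all instances if and only if $K\le5$.

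**Keywords:** Location, bilevel programming, logit equilibrium, queueing, hidden convexity.

## 1 Introduction

### 1.1 Contribution of this paper

Without congestion, the demand that a firm captures from logit users has a concave continuous extension, on which efficient exact algorithms rest. Queues create a feedback: each customer taken from a competitor shortens that competitor's queue and makes the next customer harder to take. The model of [Dan and Marcotte, 2017] includes this effect, and is treated there as a nonconvex bilevel program. Its authors regard it as hard even when the sites are fixed, although their heuristics then perform very well.

We ask how much congestion the model can bear before the leader's objective loses concavity. The answer is given by thresholds that do not depend on the network. Our contributions, all for a finite logit parameter, are the following:

- For given sites and no balking, the exact range of waiting times and competitor utilizations over which throughput is always concave (Theorem 1). It is also the boundary between polynomial solvability and NP-hardness of approximation (Theorem 4).
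- For location with prescribed rates, the exact range over which a continuous extension of throughput is always concave (Theorem 2). It is $K\le5$ for non-overloaded finite queues, and competitor utilization at most $1/\sqrt2$ for infinite queues.
- For finite $K\ge4$ and mild congestion, concavity of throughput in the service rates themselves (Theorem 3).
- A convex surrogate that approximates unserved demand within a factor $4/3$. It covers location with non-overloaded queues of any size, and service rates without balking when $\bar\omega\le2$ (Proposition 4).

Section 2 presents the model and its properties, Section 3 the algorithmic consequences, and Section 4 an illustration. Section 5 concludes. Proofs are gathered in the appendix.

### 1.2 Literature review

For the uncongested maximum capture problem, concavity was established by [Benati and Hansen, 2002]. It underlies the outer approximation methods of [Ljubić and Moreno, 2018] and [Mai and Lodi, 2020], and was extended to expanding markets by [Le et al., 2024]. In these works, the attraction of a facility does not depend on its flow.

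Queues were combined with competition and logit choice by [Marianov et al., 2008], who proposed a metaheuristic. [Dan and Marcotte, 2017] added service rates and a throughput objective, and [Dan et al., 2021] developed an exact branch-and-bound framework for programs of this kind. The known convexity results concern the users' equilibrium problem ([Fisk, 1980], [van de Klundert et al., 2023]), the surrogate of Dan and Marcotte, or centrally assigned demand ([Ahmadi-Javid and Hoseinpour, 2017]). We know of none for the leader's objective at a congested equilibrium.

We borrow two ideas. The first is the comparison of fixed points of monotone concave maps, familiar from dynamic programming and power control ([Yates, 1995], [Cavalcante et al., 2015]). The second is multiplication by a binary variable to gain convexity, as in [Şen et al., 2018].

## 2 The model

### 2.1 Preliminaries

Node $i\in I$ has demand $d_i>0$, and $D=\sum_id_i$. The set $J$ consists of the leader's sites $J_1$ and the competing facilities $J_c\ne\emptyset$. Facility $j$ is an $M/M/1/K$ queue with arrival rate $\lambda_j$, service rate $\mu_j$ and utilization $\rho_j=\lambda_j/\mu_j$. It is *overloaded* if $\rho_j>1$. Its waiting time and balking probability are

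$$w=\frac{\phi(\rho)}{\mu},\qquad \phi(\rho)=1+\frac{\sum_{n<K}n\rho^n}{\sum_{n<K}\rho^n},\qquad p_K(\rho)=\frac{\rho^K}{\sum_{n\le K}\rho^n}.$$

If $K=\infty$, then $\lambda<\mu$, $w=1/(\mu-\lambda)$ and $p_K=0$.

A user's disutility is the travel time $t_{ij}$ plus $c_j=\alpha w_j+\beta p_K(\rho_j)$, where $\alpha>0$ and $\beta\ge0$. The logit parameter is $\theta\in(0,\infty)$, and $v_{ij}=e^{-\theta t_{ij}}$. Only the ratios of these weights at each node matter. Let $y_j$ be the location variable, with $y_k=1$ for $k\in J_c$. The equilibrium equations are

$$a_j=y_je^{-\theta c_j},\qquad \lambda_j=\sum_{i\in I}d_i\frac{v_{ij}a_j}{\sum_{l\in J}v_{il}a_l}.\tag{1}$$

They make sense for all $y\in[0,1]^{J_1}$. Since $c_j$ is nondecreasing in $\lambda_j$, they are the optimality conditions of a strictly convex program, called (P2) by Dan and Marcotte. The equilibrium is therefore unique. It exists unless $K=\infty$ and the open capacity is at most $D$.

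The leader maximizes its throughput $\sum_{j\in J_1}\lambda_j(1-p_K(\rho_j))$ over binary $y$ and rates $\mu$, subject to $\sum_{j\in J_1}(c_fy_j+c_\mu\mu_j)\le B$. We use two dimensionless measures of congestion:

$$\omega_j=\theta\alpha w_j,\qquad \sigma_j=\theta\lambda_j\,\frac{\partial c_j}{\partial\lambda_j}.$$

### 2.2 A new formulation

Define the *pressure* on facility $j$ as

$$H_j(a)=\Big(\sum_{i\in I}\frac{d_iv_{ij}}{\sum_lv_{il}a_l}\Big)^{-1},$$

so that $\lambda_j=a_j/H_j(a)$. Let $R_j(\lambda)=\lambda e^{\theta c_j(\lambda)}$, and let $\psi_j$ be its inverse. Under pressure $h>0$, facility $j$ has arrival rate $\psi_j(y_j/h)$ and attraction

$$A_j(u,h)=h\,\psi_j(y_j/h),$$

where $u$ denotes the leader's design. This *response* equals $y_je^{-\theta c_j}$ at that arrival rate. It thus lies in $[0,1]$, and is continuous and nondecreasing in $h$. Equations (1) say that $a$ is a nonzero solution of

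$$a_j=A_j(u,H_j(a)),\qquad j\in J.$$

We write $h_j(u)$ for the equilibrium pressure.

When $K=\infty$ and the sites in $J_1$ are open, we take the spare capacities $s_j=\mu_j-\lambda_j=1/w_j$ as the design. The leader's responses are then the constants $A_j=e^{-\theta\alpha/s_j}$. Each $s>0$ has a unique equilibrium, which is implemented by the rates $\mu_j=s_j+\lambda_j$. Its throughput is

$$\Lambda(s)=D-\sum_{k\in J_c}\lambda_k(s).$$

### 2.3 Properties of the model

Two propositions reduce questions about the network to questions about a single queue.

**Proposition 1.** *If $\tilde a\ge0$ is nonzero and $\tilde a_j\le A_j(u,H_j(\tilde a))$ for all $j$, then $u$ has an equilibrium $a\ge\tilde a$. In particular, raising the leader's responses raises all pressures and lowers every competitor's arrival rate.*

**Proposition 2.** *Let $\kappa\ge1$. For each $j$, let $C_j$ be a convex set of pairs $(u,\eta)$ with $\eta>0$, closed under increases of $\eta$, on which $A_j(u,\eta^{1/\kappa})^\kappa$ is concave. The designs that have an equilibrium with $(u,h_j(u)^\kappa)\in C_j$ for all $j$ form a convex set, on which every $h_j^\kappa$ is concave.*

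We first consider service rates. For $\bar\omega>0$ and $0<\bar\rho<1$, let $S(\bar\omega,\bar\rho)$ be the set of vectors $s$ for which $\omega_j\le\bar\omega$ on $J_1$ and $\rho_k\le\bar\rho$ on $J_c$.

**Theorem 1.** *Let $K=\infty$. If*

$$\bar\omega\le2\qquad\text{and}\qquad\bar\rho^2(2+\bar\omega)\le2,\tag{2}$$

*then, in every instance, $S(\bar\omega,\bar\rho)$ is convex and $\Lambda$ is concave on it. If (2) fails, there is an instance with one node, one site and one competitor in which $\Lambda''>0$ on an interval of $S(\bar\omega,\bar\rho)$.*

Next, let the rates be prescribed and let $y$ be the design. A finite menu of rates is covered by duplicating each site and opening at most one copy. We extend throughput from binary to fractional $y$ by

$$T(y)=\sum_{j\in J_1}\lambda_j\big(1-y_j\,p_K(\rho_j)\big).$$

For $0<\bar\rho\le1$, let $Y(\bar\rho)$ be the set of $y\in[0,1]^{J_1}$ that have an equilibrium with $\rho_j\le1$ on $J_1$ and $\rho_k\le\bar\rho$ on $J_c$.

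**Theorem 2.** *The set $Y(\bar\rho)$ is always convex. Moreover:*

*(a) For finite $K$, the function $T$ is concave on $Y(1)$ for all networks and all $\alpha,\beta,\theta$ if and only if $K\le5$.*

*(b) For $K=\infty$, it is concave on $Y(\bar\rho)$ for all networks and all $\alpha,\theta$ if and only if $\bar\rho\le1/\sqrt2$.*

Within these thresholds, bilevel location over $Y$ is a convex program with binary variables, and tangent cuts of $T$ are valid.

Balking and continuous rates can be combined when congestion is mild. The quantity $\omega_j+\sigma_j$ below is the elasticity of attraction with respect to the service rate, at a fixed arrival rate.

**Theorem 3.** *Let $4\le K<\infty$, and let all sites be open. Suppose that at rates $\mu^0$ no facility is overloaded, $\omega_j+\sigma_j\le1/4$ on $J_1$, and $\sigma_k\le2/(K-3)$ on $J_c$. Then throughput is concave in the leader's rates on $\{\mu\ge\mu^0\}$.*

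The constants of Theorem 3 are not claimed to be sharp.

## 3 Algorithms

### 3.1 An exact method

Let $K=\infty$. Fix the open sites, the total rate $\bar\mu$ that the budget allows, and a waiting time standard $\bar w$. The service rate problem is

$$\text{(PS)}\qquad\max_s\ \Lambda(s)\quad\text{s.t.}\quad\Lambda(s)+\sum_js_j\le\bar\mu,\qquad s_j\ge1/\bar w\quad\forall j\in J_1.$$

Its budget constraint need not be convex. However, if (PS) is feasible, its optimal value is the maximum over $s\ge1/\bar w$ of

$$\Psi(s)=\min\Big\{\Lambda(s),\ \bar\mu-\sum_js_j\Big\}.$$

Indeed, $\Psi=\Lambda$ at feasible points. By Proposition 1, the design $\underline s=(1/\bar w,\dots,1/\bar w)$ is feasible. An infeasible $s$ can be moved towards $\underline s$ until the budget is tight, and this does not decrease $\Psi$.

Let $\mathcal C(\bar\omega,\bar\rho)$ be the class of feasible instances with $\underline s\in S(\bar\omega,\bar\rho)$. By Proposition 1, every $s\ge\underline s$ then belongs to this set. The data $v_{ij},d_i,\mu_k,\theta\alpha,\bar w,\bar\mu$ are rational.

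**Theorem 4.** *Fix $\bar\omega>0$ and $0<\bar\rho<1$, and consider (PS) on $\mathcal C(\bar\omega,\bar\rho)$.*

*(a) If (2) holds, a feasible solution within an additive $\varepsilon$ of the optimum can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) Otherwise, there is $\varepsilon_0>0$ such that approximating the optimal value within a factor $1-\varepsilon_0$ is NP-hard.*

Sites can be chosen along with the rates. Put $\kappa=2/\bar\omega$. For $0\le y_j\le1$ and $s_j\ge y_j\theta\alpha/\bar\omega$, define the response by $A_j^\kappa=y_je^{-\kappa\theta\alpha y_j/s_j}$, with $A_j=0$ if $y_j=0$. This is the true response when $y$ is binary.

**Proposition 3.** *Let $K=\infty$ and $\sum_{k\in J_c}\mu_k>D$, and assume (2). The above designs with $\rho_k\le\bar\rho$ on $J_c$ form a convex set, on which*

$$\min\Big\{\Lambda(y,s),\ \Big(B-c_f\sum_jy_j\Big)\Big/c_\mu-\sum_js_j\Big\}$$

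*is concave. If the set contains budget-feasible designs with binary $y$, then a maximizer over binary $y$ yields a budget-feasible design at least as good as all of them. That design may lie outside the set.*

### 3.2 A surrogate with a guarantee

Beyond the utilization and buffer thresholds, the only obstacle is the nonconvexity of the univariate functions $G_k(h)=\psi_k(1/h)$, which give $\lambda_k=G_k(h_k)$. We replace each of them by its convex envelope over the pressures at which $k$ is not overloaded.

**Proposition 4.** *Consider either $D-\Psi$ on $s\ge1/\bar w$, with $K=\infty$ and $\theta\alpha\bar w\le2$, or $D-T$ on $Y(1)$, with any $K$. The replacement yields a convex function that lies between $3/4$ of the original function and the original function.*

Minimizing this surrogate over any subset of the domain thus minimizes, within a factor $4/3$, the demand that the leader does not serve.

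## 4 An illustrative case

Table 1 shows the trade-off in (2). A firm that promises shorter waits has a convex problem against busier competitors.

| $\bar\omega$ | 0.2 | 0.5 | 1 | 2 | above 2 |
|---|---|---|---|---|---|
| largest $\bar\rho$ | 0.953 | 0.894 | 0.816 | 0.707 | none |

Table 1: The boundary of the convex region.

The three-node example of [Dan and Marcotte, 2017] has $K=\infty$, $\theta\alpha=2$, total demand $20.5$, and one competitor of rate $25.1$. We may take $\bar\rho=20.5/25.1$, and (2) then holds for $\bar\omega\le0.998$. Whatever the travel times, its service rate problem is convex under any feasible standard $\bar w\le0.499$.

## 5 Conclusion and extensions

Queueing feedback preserves concavity over an explicit range, and for service rates without balking the end of that range is also the end of tractability, unless P = NP.

Our results do not cover overloaded facilities or the Wardrop case $\theta=\infty$. For finite buffers and continuous rates we have only a sufficient condition, and the exact boundary remains open. The strength of the tangent cuts has yet to be tested numerically.

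## References

[Ahmadi-Javid and Hoseinpour, 2017] Ahmadi-Javid, A. and Hoseinpour, P. Convexification of queueing formulas by mixed-integer second-order cone programming: An application to a discrete location problem with congestion. arXiv:1710.05794.

[Benati and Hansen, 2002] Benati, S. and Hansen, P. The maximum capture problem with random utilities: Problem formulation and algorithms. *European Journal of Operational Research*, 143:518–530.

[Cavalcante et al., 2015] Cavalcante, R. L. G., Shen, Y., and Stańczak, S. Elementary properties of positive concave mappings with applications to network planning and optimization. arXiv:1505.03006.

[Chlebík and Chlebíková, 2006] Chlebík, M. and Chlebíková, J. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354:320–338.

[Dan and Marcotte, 2017] Dan, T. and Marcotte, P. Competitive facility location with selfish users and queues. CIRRELT-2017-46. Published in *Operations Research*, 67:479–497, 2019.

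[Dan et al., 2021] Dan, T., Lodi, A., and Marcotte, P. An exact algorithmic framework for a class of mixed-integer programs with equilibrium constraints. *SIAM Journal on Optimization*, 31:275–306.

[Fisk, 1980] Fisk, C. Some developments in equilibrium traffic assignment. *Transportation Research B*, 14(3).

[Grötschel et al., 1988] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[Le et al., 2024] Le, C., Mai, T., Duong, N. H., and Ha, M. H. Competitive facility location with market expansion and customer-centric objective. arXiv:2412.17021.

[Ljubić and Moreno, 2018] Ljubić, I. and Moreno, E. Outer approximation and submodular cuts for maximum capture facility location problems with random utilities. *European Journal of Operational Research*, 266:46–56.

[Mai and Lodi, 2020] Mai, T. and Lodi, A. A multicut outer-approximation approach for competitive facility location under random utilities. *European Journal of Operational Research*, 284:874–881.

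[Marianov et al., 2008] Marianov, V., Ríos, M., and Icaza, M. J. Facility location for market capture when users rank facilities by shorter travel and waiting times. *European Journal of Operational Research*, 191:32–44.

[Şen et al., 2018] Şen, A., Atamtürk, A., and Kaminsky, P. A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model. *Operations Research*, 66:994–1003.

[van de Klundert et al., 2023] van de Klundert, J., Cominetti, R., Liu, Y., and Kong, Q. The interdependence between hospital choice and waiting time, with a case study in urban China. arXiv:2306.16256.

[Yates, 1995] Yates, R. D. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13:1341–1347.

## A Notation

For a single facility, let $z=\ln\rho$, so that $\sigma=\theta\,\partial_zc$ at fixed $\mu$. Put $\tau=\theta\,\partial_z^2c$. Then

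$$\lambda(\ln R)'=1+\sigma,\qquad\lambda^2(\ln R)''=\tau-\sigma-1.$$

Hence $\lambda^2R''/R=\tau+\sigma+\sigma^2$, and $R$ is convex wherever $\tau\ge0$. Moreover, for $\kappa>0$,

$$(R^{-\kappa})''\ge0\iff\kappa\big((\ln R)'\big)^2\ge(\ln R)''\iff\kappa(1+\sigma)^2+1\ge\tau-\sigma.\tag{3}$$

A competitor satisfies $R_k(\lambda_k)^{-\kappa}=h_k^\kappa$, and the inverse of a convex decreasing function is convex and decreasing. This gives a rule that we use repeatedly:

**(R)** *If $h_k^\kappa$ is concave in the design, and (3) holds at the arrival rates that occur at $k$, then $\lambda_k$ is convex in the design.*

## B Proofs of Propositions 1 and 2 and Theorems 1, 2 and 3

**Proof of Proposition 1.** The map $a\mapsto(A_j(u,H_j(a)))_j$ is continuous, nondecreasing and bounded. Its iterates from $\tilde a$ increase to a nonzero fixed point, which is the equilibrium. For the last claim, take the former equilibrium as $\tilde a$. □

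**Proof of Proposition 2.** Let $u^0,u^1$ be two such designs, with equilibria $a^0,a^1$, and let $u=(1-t)u^0+tu^1$ with $0<t<1$. Write $M(x,x')=((1-t)x^\kappa+tx'^\kappa)^{1/\kappa}$ and $\tilde a_l=M(a_l^0,a_l^1)$. With $Z_i(a)=\sum_lv_{il}a_l$, Minkowski's inequality gives

$$Z_i(\tilde a)\ge M(Z_i(a^0),Z_i(a^1)).$$

Up to a constant factor, $H_j^\kappa$ is a weighted power mean of the $Z_i^\kappa$ with exponent $-1/\kappa$. It is therefore concave and increasing in them, so that

$$H_j(\tilde a)\ge\tilde h_j:=M(h_j(u^0),h_j(u^1)).$$

The pair $(u,\tilde h_j^\kappa)$ lies in $C_j$. Monotonicity of the response, followed by concavity on $C_j$, gives

$$A_j(u,H_j(\tilde a))\ge A_j(u,\tilde h_j)\ge\tilde a_j.$$

By Proposition 1, $u$ has an equilibrium with $h_j(u)\ge\tilde h_j$. Both claims follow. □

**Proof of Theorem 1.** For $K=\infty$ we have $\tau-\sigma=2\sigma\rho/(1-\rho)$, so (3) reads

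$$\frac{\rho}{1-\rho}\le\kappa+\frac{\kappa\sigma}2+\frac{\kappa+1}{2\sigma}.$$

The minimum of the right side is $\kappa+\sqrt{\kappa(\kappa+1)}$, attained at $\sigma=\sqrt{1+1/\kappa}$. Thus

$$\text{(3) holds for all }\sigma>0\iff\rho^2\le\frac{\kappa}{\kappa+1}.\tag{4}$$

At a given $\rho$, any value of $\sigma=\theta\alpha\rho/(\mu(1-\rho)^2)$ can be obtained by choosing $\mu$.

*Sufficiency.* Let $\kappa=2/\bar\omega\ge1$. For the leader, the second derivative of $A_j^\kappa=e^{-\kappa\theta\alpha/s_j}$ has the sign of $\kappa\omega_j-2\le0$.

For a competitor, $R_k$ is convex. Hence $\psi_k$ is concave, and so is its perspective $A_k(h)=h\psi_k(1/h)$. Being nonnegative and nondecreasing, $A_k$ is an infimum of affine functions $b+b'h$ with $b,b'\ge0$. Each $(b+b'\eta^{1/\kappa})^\kappa$ is concave in $\eta$ by Minkowski's inequality, and so is their infimum.

By Proposition 2, each $h_k^\kappa$ is concave on $\{s\ge\theta\alpha/\bar\omega\}$. The condition $\rho_k\le\bar\rho$ is a lower bound on $h_k^\kappa$, so $S$ is convex. Finally, (2) says that $\bar\rho^2\le\kappa/(\kappa+1)$. Concavity of $\Lambda$ follows from (4) and (R).

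*Necessity.* Take one node of demand $d$, with weight $v$ for the leader and weight 1 for a competitor of rate $\mu$. By (1), the competitor's arrival rate $\lambda$ satisfies

$$\theta\alpha/s=X(\lambda):=\ln v+\ln R(\lambda)-\ln(d-\lambda).$$

The decreasing function $s(\lambda)$ has a negative second derivative when $XX''>2X'^2$. So then does its inverse, which means $\Lambda''>0$. The weight $v$ sets the value of $X$ without changing its derivatives. It thus suffices to find $\omega<\bar\omega$ and $\lambda<\min\{d,\bar\rho\mu\}$ with $\omega X''>2X'^2$.

If $\bar\omega>2$, take $2<\omega<\bar\omega$, $d=1$ and $\mu=2/\bar\rho$. Then $X''/X'^2\to1$ as $\lambda\uparrow1$, which suffices.

If $\bar\rho^2(2+\bar\omega)>2$, take $\omega<\bar\omega$ and $\rho<\bar\rho$ satisfying the same inequality, and put $\kappa=2/\omega$. By (4), we can choose $\mu$ so that (3) fails at $\lambda=\rho\mu$. Then $X''>\kappa X'^2$ for large $d$. □

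Finite buffers require the following estimates.

**Lemma 1.** *Let $K$ be finite and $0<\rho\le1$. Put $q=\rho p_K$ and $\nu=\partial_z^2q/\partial_zq$. Then $0\le\tau\le\min\{K,\nu\}\,\sigma$ and $\nu\ge1+K/3$.*

*Proof.* Let $N$ and $N'$ have probabilities proportional to $\rho^n$ on $\{0,\dots,K\}$ and $\{0,\dots,K-1\}$, respectively. Differentiating a cumulant of either variable in $z$ gives the next cumulant.

Both third cumulants are nonnegative. To see this, add an independent uniform variable on $[0,1]$, which leaves the third cumulant unchanged. The sum has a nonincreasing density, so it is uniform on $[0,\xi]$ for a random $\xi\ge0$. If $m_r=E\xi^r$, its third cumulant is $(m_3-2m_1m_2+m_1^3)/4$. This is nonnegative because

$$m_3+m_1^3\ge2m_1\sqrt{m_1m_3}\ge2m_1m_2.$$

Let $L$ and $V$ be the mean and variance of $N$, and let $m=K-L\ge K/2$. Since $\partial_zp_K=mp_K$ and $\partial_zm=-V$,

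$$\frac{\partial_z^2p_K}{\partial_zp_K}=m-\frac Vm,\qquad\nu=m+1-\frac V{m+1}.$$

From $E[N(K-N)]\ge0$ we get $V\le Lm$. The first ratio therefore lies in $[0,\min\{K,\nu\}]$, and $\nu\ge K+1-2L$. Also, $V$ is at most its value $K(K+2)/12$ at $\rho=1$, which gives $\nu\ge1+K/3$.

It remains to bound the same ratio for $\phi=1+EN'$. If $K=1$, then $\phi$ is constant. Otherwise $\partial_z^2\phi\ge0$, and

$$\partial_z\phi=\frac{Q}{(\sum_{n<K}\rho^n)^2},\qquad Q=\sum_{0\le n<n'<K}(n'-n)^2\rho^{n+n'}.$$

The coefficients of $Q$ are symmetric about degree $K-1$, so $\partial_zQ/Q\le K-1$ for $\rho\le1$. Since $L\le E[N\mid N\ge1]=1+EN'$,

$$\frac{\partial_z^2\phi}{\partial_z\phi}\le K-1-2EN'\le\min\{K,\,K+1-2L\}\le\min\{K,\nu\}.$$

As $c$ is a nonnegative combination of $\phi$ and $p_K$, the lemma follows. □

**Proof of Theorem 2.** We have $\tau\ge0$ at every non-overloaded facility. Hence $\psi_j$ is concave up to $R_j(\mu_j)$, read as $\infty$ when $K=\infty$. Its perspective $h\psi_j(y_j/h)$ is jointly concave on the cone $0\le y_j\le R_j(\mu_j)h$, which expresses $\rho_j\le1$. For competitors, use the half-line $h\ge1/R_k(\bar\rho\mu_k)$. Proposition 2 with $\kappa=1$ shows that $Y(\bar\rho)$ is convex and that every $h_j$ is concave on it. Now write

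$$D-T(y)=\sum_{k\in J_c}\lambda_k+\sum_{j\in J_1}y_j\mu_jq(\rho_j).\tag{5}$$

*The second sum is always convex.* It vanishes if $K=\infty$. Otherwise, regard $q$ as a function of $r=\ln R$. Then $q_r=\partial_zq/(1+\sigma)>0$, and Lemma 1 gives

$$q_{rr}=\frac{\partial_zq}{(1+\sigma)^2}\Big(\nu-\frac{\tau}{1+\sigma}\Big)\ge0.$$

Substituting $r=-\ln t$ shows that $q$ is a convex decreasing function $\Gamma(t)$ of $t=1/R$. Therefore $y_jq(\rho_j)=y_j\Gamma(h_j/y_j)$, extended by 0 at $y_j=0$, is jointly convex on the cone and nonincreasing in $h_j$. As $h_j$ is concave, this term is convex in $y$.

*The first sum.* For $\kappa=1$, condition (3) is $\tau\le\sigma^2+3\sigma+2$. The right side is at least $(3+2\sqrt2)\sigma$, with equality at $\sigma=\sqrt2$, and $5<3+2\sqrt2<6$. By Lemma 1, (3) thus holds if $K\le5$. By (4), it also holds if $K=\infty$ and $\rho\le1/\sqrt2$. Rule (R) proves sufficiency in (a) and (b).

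*Necessity.* We first find a competitor that violates (3), with $\kappa=1$, strictly below its utilization bound. For $K=\infty$ and $\bar\rho>1/\sqrt2$, use (4). For $6\le K<\infty$, note that $\partial_z^2p_K/\partial_zp_K\to K$ as $\rho\to0$. Fix $\rho<1$ at which this ratio exceeds $3+2\sqrt2$, choose $\beta$ with $\theta\beta\,\partial_zp_K=\sqrt2$, and take $\alpha$ small.

Place this competitor in the one-node network above. If the leader's rate is infinite, then $vy=(d-\lambda)/R(\lambda)$. For large $d$, the right side is decreasing and strictly concave near the chosen $\lambda$. Choose $v$ so that this point corresponds to $y=1/2$. Then $T=d-\lambda$ is strictly convex near $1/2$. A strict violation of concavity at three points persists when the leader's rate is large and finite. □

**Proof of Theorem 3.** Responses increase with $\mu_j$, so $h_j(\mu)\ge h_j^0:=h_j(\mu^0)$ by Proposition 1. The hypotheses therefore persist at the competitors, because $\tau\ge0$. Their responses are concave, and $\tau\le K\sigma\le3\sigma+2$ gives (3) with $\kappa=1$.

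For a facility of the leader, put $x=\ln\mu$. Its response is determined by

$$x+z+\theta\alpha e^{-x}\phi+\theta\beta p_K+\ln h=0.\tag{6}$$

The left side increases with $z$ and $h$. At the initial value $z^0$, its $x$-derivative is $1-\omega>0$ for $\mu\ge\mu_j^0$. Hence $z\le z^0$ on the quadrant $\mu\ge\mu_j^0$, $h\ge h_j^0$. It follows that $\rho\le1$ and $\omega+\sigma\le1/4$ on this quadrant.

Let dots denote derivatives along a straight line in the quadrant, and put $\sigma_1=\theta\alpha e^{-x}\partial_z\phi\in[0,\sigma]$. We have $\ddot x=-\dot x^2$, and likewise for $\ln h$. Differentiating (6) twice gives

$$(1+\sigma)\ddot z=(2-4\omega+\omega^2)\dot x^2+2[(1-\omega)(1+\sigma)+\sigma_1]\dot x\dot z+[(1+\sigma)^2-\tau]\dot z^2.$$

For the response $A=e^{-\theta c}$, this yields

$$-(1+\sigma)\frac{\ddot A}A=[\omega(2-\omega)+2\sigma(1-\omega)]\dot x^2+2[\sigma(1+\sigma)-\sigma_1]\dot x\dot z+[\sigma(1+\sigma)+\tau]\dot z^2.$$

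Both diagonal coefficients are at least $\sigma(1+\sigma)$, and the off-diagonal one lies in $[0,\sigma(1+\sigma)]$. Thus $A$ is concave on the quadrant. By Proposition 2, all pressures are concave, and by (R) all competitors' arrival rates are convex.

For the balking rate $f=\mu q$, we obtain

$$\frac{(1+\sigma)\ddot f}{\mu\,\partial_zq}=(2-4\omega+\omega^2)\dot x^2+2[(2-\omega)(1+\sigma)+\sigma_1]\dot x\dot z+[(1+\sigma)^2+(1+\sigma)\nu-\tau]\dot z^2.$$

By Lemma 1, $\tau\le\nu\sigma$ and $\nu\ge7/3$. The diagonal is positive, and the determinant is at least

$$(2-4\omega)\big(\tfrac{10}3+2\sigma\big)-(2-\omega+3\sigma)^2\ \ge\ \tfrac83-10(\omega+\sigma)-(\omega+\sigma)^2>0.$$

So $f$ is jointly convex in $(\mu,h)$ and nonincreasing in $h$, hence convex in the design. Throughput equals $D-\sum_k\lambda_k-\sum_jf_j$, which is concave. □

## C Proofs of Theorem 4 and Propositions 3 and 4

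**Proof of Theorem 4(a).** We use the ellipsoid method in the following form [Grötschel et al., 1988, Section 4.3]. Suppose that a convex function on a rational polytope has bounds of polynomial bit size and can be evaluated to any precision in polynomial time. Then it can be minimized within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

The equilibrium flows $x_{ij}$ for $s$ minimize

$$\sum_{i,j}x_{ij}\ln\frac{x_{ij}}{v_{ij}}+\theta\alpha\sum_{j\in J_1}\frac{\lambda_j}{s_j}-\theta\alpha\sum_{k\in J_c}\ln(\mu_k-\lambda_k)$$

subject to $x\ge0$, $\sum_jx_{ij}=d_i$ and $\lambda_j=\sum_ix_{ij}$. We may add $\lambda_k\le\rho'\mu_k$ for a fixed rational $\rho'\in[\bar\rho,1)$. The objective is strongly convex with modulus $1/D$, so $\Lambda(s)$ can be evaluated to any precision in polynomial time. By Theorem 1, a second application of the method maximizes $\Psi$ over $[1/\bar w,\bar\mu]^{J_1}$.

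Feasibility is restored by bisection towards $\underline s$, for which a Lipschitz bound suffices. Given $s$ and $s'$, let $\ln t=\theta\alpha\max_j|1/s_j-1/s_j'|$. The vector $a(s')/t$ satisfies the hypothesis of Proposition 1 for $s$, because $A_k(h/t)\ge A_k(h)/t$. Hence $h_k(s)\ge h_k(s')/t$, and $\lambda_k(s)\le t\lambda_k(s')$. By symmetry, $\Lambda$ has Lipschitz constant $D\theta\alpha\bar w^2$ in the maximum norm. □

**Proof of Theorem 4(b).** We reduce from the following problem, which is NP-hard for some $\varepsilon_1>0$ [Chlebík and Chlebíková, 2006]. Given a cubic graph with $n$ vertices and independence number $\iota$, and an integer $b$ with $\varepsilon_1n\le b\le n$, distinguish $\iota\ge b$ from $\iota\le b-\varepsilon_1n$.

*Step 1: a site with two efficient sizes.* Take $\theta\alpha=1$ and the one-node instance in the proof of Theorem 1. All its inequalities are strict, so its data can be taken rational. Its throughput $F(s)$ is smooth, increasing and bounded. On some bounded open interval $W$, we have $F''>0$, $\omega<\bar\omega$ and $\rho<\bar\rho$. For $r\in W$, let

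$$\gamma(r)=\max_{s>r}\frac{F(s)-F(r)}{s-r}>F'(r).$$

The maximum is attained, and only at points $s\ge\sup W$. Thus $\gamma$ is locally Lipschitz, and is differentiable at some $r=s^-$. At that point every maximizer satisfies $\gamma'(r)=(\gamma(r)-F'(r))/(s-r)$, so there is only one maximizer, $s^+$.

Put $\gamma_0=\gamma(s^-)$ and $\Delta=s^+-s^-$. On $[s^-,\infty)$, the function

$$P(s)=F(s^-)+\gamma_0(s-s^-)-F(s)$$

is nonnegative, vanishes only at $s^-$ and $s^+$, and grows linearly.

*Step 2: the network.* Let $\delta>0$ be a small rational constant, and assume $n\ge\delta^{-2}$. Asymptotic notation refers to $\delta\to0$ and is uniform over graphs and designs.

Give each vertex a copy of the above instance. Give each edge a node of demand $\delta$ and a competitor of rate 1. This node has weight 1 for its own competitor and for the sites at both ends of the edge. All other weights are $n^{-2}$, and $1/\bar w=s^-$.

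Each competitor's arrival rate solves the scalar equation of its own node up to an error $O(1/n)$. That equation has the form $\lambda=$ (a decreasing function of $\lambda$), so its solution moves by $O(1/n)$. Hence the utilization bounds hold, and

$$\Lambda(s)=\sum_jF(s_j)+\delta\sum_{\text{edges }jl}g(s_j,s_l)+O(\delta^2n),\qquad g(s,s')=\frac{e^{-1/s}+e^{-1/s'}}{e^{-1/s}+e^{-1/s'}+e^{-1}}.$$

Let $g_r$ be the value of $g$ when $r$ arguments equal $s^+$ and the others equal $s^-$. Since $t/(t+e^{-1})$ is strictly concave, $\chi=2g_1-g_0-g_2>0$. Put

$$\gamma_1=\gamma_0+\delta\,\frac{3(g_1-g_0)-\chi}{\Delta}>0,\qquad\Lambda_0=nF(s^-)+\tfrac32n\delta g_0,$$

and let $\mathcal L(s)=\Lambda(s)-\gamma_1\sum_j(s_j-s^-)$. Suppose that $s$ equals $s^+$ on a vertex set $U$ spanning $E(U)$ edges, and equals $s^-$ elsewhere. Then

$$\mathcal L(s)=\Lambda_0+\delta\chi\,(|U|-E(U))+O(\delta^2n).\tag{7}$$

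For a general $s$, round each $s_j$ to the nearer of $s^-$ and $s^+$, at distance $r_j$. Since $g$ is Lipschitz, rounding decreases $\mathcal L$ by at most $\sum_j(C\delta r_j-P(s_j))+O(\delta^2n)$, for a constant $C$. For each $\epsilon>0$, the ratio $P(s_j)/r_j$ is bounded away from zero when $r_j\ge\epsilon$. Each summand is therefore at most $o(\delta)$. As $|U|-E(U)\le\iota$,

$$\mathcal L(s)\le\Lambda_0+\delta\chi\iota+o(\delta)n.\tag{8}$$

*Step 3: the gap.* Set $T^*=\Lambda_0+b(\delta\chi+\gamma_1\Delta)$ and $\bar\mu=T^*+ns^-+b\Delta$. The instance is feasible for small $\delta$, because $b\ge\varepsilon_1n$.

If $\iota\ge b$, apply (7) to an independent set of size $b$ to obtain $\max\Psi\ge T^*-O(\delta^2n)$. If $\iota\le b-\varepsilon_1n$, then (8) gives, for every $s$,

$$\Psi(s)\le\frac{\Lambda(s)+\gamma_1(\bar\mu-\sum_js_j)}{1+\gamma_1}\le T^*-\frac{\delta\chi\varepsilon_1n}{1+\gamma_1}+o(\delta)n.$$

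Since $T^*=O(n)$, a small fixed $\delta$ yields a constant relative gap. Finally, replace $1/\bar w$ by a rational in $[s^-,s^-+\delta^2]$, and round the constant coefficients of $n$ and $b$ in $\bar\mu$ to rationals within $\delta^2$. The estimates change by $O(\delta^2n)$, and the reduction is polynomial. □

**Proof of Proposition 3.** The new $A_j^\kappa$ is the perspective of the concave function used in Theorem 1. The same proof therefore gives convexity of the set and concavity of $\Lambda(y,s)$. The objective equals throughput at budget-feasible designs, so a budget-feasible maximizer is as required.

Otherwise, replace $s$ by $ts$ and let $t$ decrease from 1. The market without the leader has an equilibrium, whose pressures are positive lower bounds by Proposition 1. Hence $\Lambda(y,ts)\to0$ as $t\to0$. The optimal objective is nonnegative, so the budget becomes tight at some $t>0$. There, throughput equals $(B-c_f\sum_jy_j)/c_\mu-t\sum_js_j$, which is at least the optimal objective. □

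**Proof of Proposition 4.** On the range in question, $\psi_k$ is concave and nondecreasing, with $\psi_k(0)=0$. Hence $\psi_k(r)=\int\min\{r,m\}\,d\pi(m)$ for a nonnegative measure $\pi$, and

$$G_k(h)=\int m\min\{1,1/(mh)\}\,d\pi(m).$$

Let $\zeta(t)=1-t/4$ for $t\le2$, and $\zeta(t)=1/t$ for $t\ge2$. This function is convex, and

$$\tfrac34\min\{1,1/t\}\le\zeta(t)\le\min\{1,1/t\}.$$

Thus $\int m\zeta(mh)\,d\pi(m)$ is a convex function between $\frac34G_k$ and $G_k$. The convex envelope of $G_k$ lies between the same bounds. It is nonincreasing, being convex and bounded on a half-line.

In both settings the pressures are concave, by the proofs of Theorems 1 and 2 with $\kappa=1$. The modified competitor term is therefore convex. It remains to substitute it into

$$D-\Psi=\max\Big\{\sum_k\lambda_k,\ D-\bar\mu+\sum_js_j\Big\},$$

or into (5), whose second sum is convex and nonnegative. □
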